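\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Null}{Null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Generalized weak rigidity: Almost global convergence of triangle-based and tetrahedral formations with any number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the gradient flow law for formations specified by distances and unsigned angles, for which Kwon and Ahn obtained an almost global result with three agents in the plane. We treat any number of agents, for two classes of minimally rigid constraint sets. The first consists of sets built one agent at a time by certain triangular steps in $\R^2$ or tetrahedral steps in $\R^3$. The second is planar and contains every minimally rigid set with two angles per triangle and at most one distance; its triangles need not share sides. As the first result, for almost every desired formation, all incorrect equilibria are unstable, and almost every trajectory that stays bounded and away from collisions converges exponentially. Some such proviso is needed even for three agents. As the second result, a distributed barrier that vanishes near the desired formations removes the proviso. For the first class, exponential convergence then holds for every nondegenerate desired formation and every nondegenerate initial one. For the second class, with at least one distance constraint and small barrier parameters, it holds for almost every desired formation and almost every initial one.
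\end{abstract}

\section{Introduction}
Rigidity-based formation control steers agents toward a shape described by a few scalar constraints, usually by descending the squared constraint errors \cite{oh}. Local convergence of such laws is well understood. Their global behavior is known in few cases, and depends on the type of constraint.

For distance constraints, local stability was established in \cite{krick}. Almost global convergence is known for simplices \cite{sun} and, with potentials that repel collisions, for planar triangulated Laman graphs \cite{cbb}. Weak rigidity theory adds subtended angles or inner products to the distances \cite{park,jing18}. The gradient law on cosines was shown to be locally stable in the plane in \cite{jing19}, and a different law for three agents with angle constraints converges globally \cite{basiri}.

More is known when the angles are signed. A triangle of given shape and orientation is a complex linear constraint, and this gives globally convergent laws \cite{lin,chensun}. Recent planar laws converge on every tree, almost globally in \cite{zhao} and from every start with distinct neighbors in \cite{bautista}. All of these require local frames of a common handedness. The last two also use communication and internal states.

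The closest work is that of Kwon and Ahn \cite{kwon}. Their gradient law uses squared distances and cosines, and needs no communication, memory or common handedness. They proved local exponential stability for $n$ agents in $\R^2$ and $\R^3$. Their main global result \cite[Theorem 5]{kwon} is almost global exponential convergence of three agents in $\R^2$, under an assumption that excludes collisions \cite[Assumption 2]{kwon}. The three-agent restriction is still recorded as the state of this problem in \cite{zhao}. The proof in \cite{kwon} rests on the collinearity of incorrect equilibria, which is special to very small formations.

This paper removes the restriction for the \emph{sequential} constraint sets in $\R^2$ and $\R^3$ and the \emph{triangle-based} sets in $\R^2$, defined in Section~\ref{sec:sets}. In a triangle-based set, every agent may lie in several triangles, no two triangles need share a side, and the sensing graph may have arbitrarily large treewidth. The contributions are as follows.

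First, we analyze the law of \cite{kwon} itself, with arbitrary positive gains. Every incorrect equilibrium is linearly unstable (Theorem~\ref{thm:unstable}). Hence almost every trajectory that stays bounded and away from collisions converges exponentially (Theorem~\ref{thm:flow}). This holds for every nondegenerate target of a planar sequential set, and for almost every target in the other cases.

Second, we remove the condition on the trajectory by adding a barrier that uses the same measurements and vanishes near the desired formations. For sequential sets and nondegenerate targets, every nondegenerate initial configuration converges exponentially (Theorem~\ref{thm:seq}). For triangle-based sets with a distance constraint, almost every initial configuration does, for almost every target and small barrier parameters (Theorem~\ref{thm:main}).

Third, we show that two hypotheses are needed. Without a barrier, three agents can collide from an open set of initial configurations (Proposition~\ref{prop:collision}). Among planar rigid sets with two angles per triangle and at most one distance, every nonminimal one has stable incorrect equilibria for some gains and an open set of targets (Proposition~\ref{prop:redundant}).

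Several ideas come from earlier work. The linear forms \eqref{eq:ell} are those of \cite{lin,chensun}, although here they enter only the analysis. Lemma~\ref{lem:seq} tests an equilibrium against the target, as in \cite{sun,kwon}. Lemma~\ref{lem:generic} follows the approach to generic perturbations in \cite{dil}. A barrier adapted to a convex feasible set is used in \cite{bautista}, in other coordinates.

Section~\ref{sec:pre} fixes notation and recalls the tools used. Section~\ref{sec:sets} introduces the constraint sets. Sections~\ref{sec:flow} and~\ref{sec:barrier} treat the law without and with the barrier. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
There are $n\ge3$ agents at $p_1,\dots,p_n\in\R^d$, $d\in\{2,3\}$. We write $p\in\R^{dn}$ for the configuration and $z_{ij}=p_i-p_j$. A \emph{constraint set} consists of a set $\E$ of pairs $(i,j)$, whose distances are prescribed, and a set $\mathcal A$ of triples $(k,i,j)$, whose unsigned angles $\theta^k_{ij}\in[0,\pi]$ at $k$ are prescribed. An angle is \emph{flat} if it equals $0$ or $\pi$. A \emph{link} is a pair in $\E$, or one of the two arms $(k,i)$, $(k,j)$ of an angle. Let $\mathcal L$ be the set of links and
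\[
\chi=\{p: z_{ij}\ne0\text{ for all }(i,j)\in\mathcal L\}.
\]
The \emph{sensing graph} of \cite{kwon} joins the two agents of each distance and the three agents of each angle.

Let $\sigma=|\E|+|\mathcal A|$. The weak rigidity function $F:\chi\to\R^\sigma$ lists the values $\|z_{ij}\|^2$, $(i,j)\in\E$, and $\cos\theta^k_{ij}$, $(k,i,j)\in\mathcal A$. Its Jacobian $R(p)$ is the weak rigidity matrix. The \emph{trivial motions} are the infinitesimal translations and rotations, together with the scalings if $\E=\emptyset$. The framework is \emph{generalized infinitesimally weakly rigid} (GIWR) at $p$ if $\Null R(p)$ consists of trivial motions. It is \emph{minimally GIWR} if $R(p)$ also has full row rank.

Given a target $p^*$, put $c=F(p^*)$ and $e=F(p)-c$. Fix a positive diagonal gain matrix $K$. The gradient flow law is
\begin{equation}\label{eq:law}
\dot p=-\nabla V(p)=-R(p)^\top Ke,\qquad V=\tfrac12e^\top Ke .
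\end{equation}
The law of \cite{kwon} has $K=I$. As there, a \emph{desired formation} is any configuration with $e=0$; unsigned constraints do not distinguish $p^*$ from its flips. An equilibrium with $e\neq0$ is \emph{incorrect}. An equilibrium of a gradient flow is \emph{second-order} if the Hessian of the potential is positive semidefinite there. Every other equilibrium is linearly unstable. Exponential convergence means $\|p(t)-p(\infty)\|\le Ce^{-\lambda t}$, where $C,\lambda>0$ may depend on the trajectory.

We use the following facts on semialgebraic sets and maps \cite{bcr,vdd}.
\begin{enumerate}[(S1)]
\item Sets defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic set either has interior, or is nowhere dense and null. We say \emph{generic} for ``outside a nowhere dense semialgebraic set.''
\item A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a set with interior is $C^1$ on some ball. If it is defined at $(c,\eta)$ for all $c$ in a set with interior and all small $\eta>0$, then it is $C^1$ on some product $Q\times(0,\eta_1)$, with $Q$ an open ball.
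\item A semialgebraic function $f(\eta)$ either vanishes for small $\eta>0$, or satisfies $f\sim a\eta^\kappa$ and $\eta f'/f\to\kappa$ as $\eta\downarrow0$, for some $a\neq0$ and $\kappa\in\mathbb Q$. In particular, if $f$ is bounded, then it converges and $\eta f'\to0$.
\end{enumerate}

\begin{lemma}\label{lem:flow}
Let $W\ge0$ be $C^2$ on an open semialgebraic set $X\subseteq\chi$, and definable in the real exponential field (for example, piecewise built from semialgebraic functions and logarithms). The flow $\dot p=-\nabla W$ has the following properties.
\begin{enumerate}[(i)]
\item A trajectory that stays in a compact subset of $X$ converges to an equilibrium.
\item The initial points of trajectories converging to equilibria that are not second-order form a null set.
\item The initial points of trajectories on which two agents coincide at some time form a null set.
\item If a trajectory converges to a point where $e=0$ and $R$ has full row rank, and $W=V$ near that point, then the convergence is exponential.
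\end{enumerate}
\end{lemma}
\begin{proof}
(i) The real exponential field is o-minimal \cite{wilkie}, so such a trajectory has finite length \cite[Theorem 2]{kurdyka}.

(ii) By the center-stable manifold theorem \cite[Theorem III.7]{shub}, each such equilibrium has a neighborhood in which the points whose forward orbits never leave it lie on a $C^1$ manifold of positive codimension. Countably many of these neighborhoods cover the equilibria in question. The time-$N$ maps of the flow, $N\in\mathbb N$, are diffeomorphisms onto their images, so they pull null sets back to null sets.

(iii) These points lie in finitely many $C^1$ images of manifolds of dimension $dn-d+1<dn$.

(iv) Near the limit, $\dot V=-\|R^\top Ke\|^2\le-\lambda V$ and $\|\dot p\|\le C\sqrt V$.
\end{proof}

\section{Sequential and triangle-based formations}\label{sec:sets}
\subsection{Constraint sets}
\begin{definition}[Sequential set]
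Start from agents $1,2$ and the link $(1,2)$, which may or may not belong to $\E$. Add agents $l=3,4,\dots$ in turn. A \emph{triangular step} chooses an existing link $(i,j)$ and adds one of the following:
\begin{enumerate}[(T1)]
\item two of the angles of the triangle $ijl$;
\item the distance $(i,l)$ and the angle $(i,j,l)$;
\item the distances $(i,l)$ and $(j,l)$, provided $(i,j)\in\E$.
\end{enumerate}
A \emph{tetrahedral step} chooses an existing angle $(i,j,k)$. It performs (T1) or (T2) on the link $(i,j)$ so that $(i,j,l)$ is among the new angles, and also adds the angle $(i,k,l)$.

A set is \emph{sequential in $\R^2$} if all steps are triangular. It is \emph{sequential in $\R^3$} if the first step is (T1) or (T2) and all others are tetrahedral. In both cases we require $(1,2)\in\E$ whenever $\E\ne\emptyset$.
\end{definition}

\begin{definition}[Triangle-based set]
Take a sequential set in $\R^2$ on $\U=\{1,\dots,n_0\}$, $n_0\ge2$, called the \emph{core}. Add two angles of each triangle in a family $\T$ of $n-n_0$ further triples of agents. The result is \emph{triangle-based} if $(1,2)$ is a link and the framework is GIWR at some configuration.
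\end{definition}

No order is imposed on $\T$. The case $n_0=2$ gives, after relabeling, every minimally GIWR planar set with two angles per triangle and at most one distance. In both classes, $\sigma$ equals $dn$ minus the dimension of the trivial motions.

We attach to such a set the following symmetric matrices $M_s(y)$, written as functions of $y=F(p)$:
\begin{enumerate}[(M1)]
\item the $1\times1$ matrices given by each squared distance, and by the sum of the two cosines of each step (T1) and of each $T\in\T$;
\item the Gram matrix of the two unit arms of each angle;
\item the Gram matrix of $z_{ji},z_{li}$ for each step (T3);
\item the Gram matrix of the unit vectors along $z_{ji},z_{ki},z_{li}$ for each tetrahedral step.
\end{enumerate}
Each $M_s$ is affine in $y$, and $M_s(F(p))\succeq0$ on $\chi$. Define
\[
h_s=\det M_s,\qquad \Omega=\{y: M_s(y)\succ0\text{ for all }s\},\qquad \chi_0=F^{-1}(\Omega).
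\]
Thus $\chi_0$ consists of the configurations in which none of the triangles or tetrahedra above is flat. We call these \emph{nondegenerate}. The complement of $\chi_0$ is null, and sensing neighbors are distinct on $\chi_0$. Throughout, $c\in\Omega$.

\begin{lemma}\label{lem:convex}
If $M_s(y)\succeq0$ has nullity at most one and $h_s(y)<h_s(c)$, then $\nabla h_s(y)^\top(c-y)>0$.
\end{lemma}
\begin{proof}
If $M_s(y)\succ0$, this follows from the concavity of $\log\det$. Otherwise the derivative equals $\operatorname{tr}(\operatorname{adj}M_s(y)\,M_s(c))$. This is positive because the adjugate is nonzero and positive semidefinite.
\end{proof}

\subsection{Rank of the weak rigidity matrix}
Consider a sequential set and $p\in\chi$. If $d=3$, assume that no constrained angle is flat at $p$. Let $S$ be the set of indices of types (M2)--(M4) with $h_s(F(p))=0$. For $s\in S$, $M_s$ is the Gram matrix of $d$ vectors and has nullity one. Hence
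\begin{equation}\label{eq:square}
h_s\circ F=D_s^2,
\end{equation}
where $D_s$ is the determinant of those vectors.

Each step contributes at most one index to $S$, except that a flat step (T1) contributes two. In that case we choose one of the two, belonging to an angle with apex $i$ or $j$, and call the other \emph{secondary}. All remaining indices of $S$ are \emph{primary}.

\begin{lemma}\label{lem:rank}
The vectors $\nabla h_s(F(p))$, $s\in S$, form a basis of $\Null R(p)^\top$. For each primary $s$ there is $v\in\Null R(p)$ with $dD_s(v)=1$ and $dD_{s'}(v)=0$ for all other primary $s'$. In particular, a sequential set is minimally GIWR at every point of $\chi_0$.
\end{lemma}
\begin{proof}
Assign to $s\in S$ a \emph{redundant} constraint: the angle itself for (M2), the distance $(j,l)$ for (M3), and the angle $(i,k,l)$ for (M4). The partial derivative of $h_s$ in that coordinate is, respectively,
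\[
\pm2,\qquad z_{ji}^\top z_{li},\qquad \pm2\sin\theta^i_{jk}\sin\theta^i_{jl},
\]
and is nonzero. Every other coordinate in $h_s$ is nonredundant or belongs to an earlier step. Hence the $\nabla h_s$ are independent. By \eqref{eq:square}, $\nabla h_s^\top R=0$. Inductively, every redundant row of $R$ is a combination of nonredundant rows.

For step $l$, consider its nonredundant constraints and its primary $D_s$, if any. These functions depend only on $p_1,\dots,p_l$. Their gradients with respect to $p_l$ are independent, as the following cases show.
\begin{itemize}
\item If $ijl$ is not flat, its two constraints give gradients spanning the plane of $ijl$.
\item If it is flat, the gradient of $D_s$ is nonzero and normal to its line. The gradient of $\|z_{il}\|^2$, when present, lies along the line.
\item In a tetrahedral step that is not flat, the gradient of $\cos\theta^i_{kl}$ leaves the plane of $ijl$. In a flat one, the gradient of $D_s$ is nonzero and normal to that plane.
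\end{itemize}
By block triangularity, the functions of all steps, together with $\|z_{12}\|^2$ if $\E\ne\emptyset$, have independent differentials. All claims follow.
\end{proof}

For triangle-based sets, identify $\R^2$ with $\C$. Label each $T\in\T$ as $(i,j,k)$, with its constrained angles at $i$ and $j$. For $p\in\chi$ and $v\in\C^n$ put
\begin{equation}\label{eq:ell}
\tau_T(p)=z_{ki}/z_{ji},\qquad \ell_T(v)=v_k-v_i-\tau_T(p)(v_j-v_i).
\end{equation}
The two cosines of $T$ are functions of $\tau_T\in\C\setminus\{0,1\}$. They map each open half-plane diffeomorphically onto $\{y\in(-1,1)^2:y_1+y_2>0\}$, and $T$ is flat exactly when $\tau_T$ is real. Moreover,
\begin{equation}\label{eq:exact}
\tau_T(p+v)-\tau_T(p)=\frac{\ell_T(v)}{z_{ji}+v_j-v_i}.
\end{equation}
So a velocity that preserves $\tau_T$ to first order preserves it along the whole line $p+tv$.

Let $\Delta(p)$ be the determinant of the square system $(\ell_T)_{T\in\T}$, restricted to vectors $v$ that vanish on $\U$. It is a polynomial in the $\tau_T(p)$.

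\begin{lemma}\label{lem:delta}
If $p\in\chi_0$ and $\Delta(p)\ne0$, then the framework is minimally GIWR at $p$. For a triangle-based set, $\Delta$ does not vanish identically.
\end{lemma}
\begin{proof}
In the first case $R(p)$ is block triangular, and its diagonal blocks have full row rank by Lemma~\ref{lem:rank} and \eqref{eq:exact}. For the second claim, let the framework be GIWR at $p$. If $v$ vanishes on $\U$ and all $\ell_T(v)=0$, then $R(p)v=0$. So $v=\alpha p+\alpha'\mathbf 1$ with $\alpha,\alpha'\in\C$. Since $v_1=v_2=0$ and $p_1\ne p_2$, we get $v=0$.
\end{proof}

For both classes, $F$ is therefore a submersion on an open set of full measure. A statement that holds for almost every $c\in\Omega$ thus holds for almost every target $p^*$.

\subsection{Generic property of second-order equilibria}
\begin{lemma}\label{lem:generic}
Let $X\subseteq\chi$ be open and semialgebraic. Let $P$ be a $C^2$ semialgebraic function on $X$ that does not depend on $c$. Fix a semialgebraic set $Z\subset X$ with empty interior, and a vector $a\in\R^\sigma$. For generic $c$, every second-order equilibrium $p$ of $V+P$ satisfies the following.
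\begin{enumerate}[(i)]
\item There is $v\in\Null R(p)$ with $p+v\in X\setminus Z$.
\item If $a^\top F(p)=0$, then $a^\top R(p)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose one of the claims fails on a set of $c$ with interior. By (S2), on some ball there is a $C^1$ selection $\gamma(c)$ of offending equilibria along which $R$ has constant rank. Let $H\succeq0$ be the Hessian of $V+P$ at $\gamma(c)$, and let $\gamma'=\partial\gamma/\partial c$. Differentiating $R^\top K(F-c)+\nabla P=0$ gives $H\gamma'=R^\top K$. We claim that
\begin{equation}\label{eq:trans}
\operatorname{im}\gamma'+\Null R=\R^{dn}.
\end{equation}
Let $w$ be orthogonal to both summands. Then $w=R^\top K\xi=H\gamma'\xi$ for some $\xi$, and $(\gamma'\xi)^\top H\gamma'\xi=(\gamma'\xi)^\top w=0$. Since $H\succeq0$, this forces $w=H\gamma'\xi=0$.

If (i) fails, let the columns of $N(c)$ be a local $C^1$ basis of $\Null R(\gamma(c))$. By \eqref{eq:trans}, the map $(c,\xi)\mapsto\gamma(c)+N(c)\xi$ is a submersion at $\xi=0$. It takes values in $Z$ for small $\xi$, so $Z$ has interior, a contradiction.

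If (ii) fails, then $a^\top F(\gamma(c))\equiv0$. So $a^\top R$ vanishes on both summands of \eqref{eq:trans}, again a contradiction.
\end{proof}

\section{Application to formation control: the gradient flow law}\label{sec:flow}
\subsection{Analysis of the incorrect equilibria}
At a flat angle $\theta$, the row of $R$ vanishes. If the angle has gain $k_a$ and desired cosine $c_a$, its term in $V$ has zero gradient and Hessian
\begin{equation}\label{eq:flat}
-k_a(1-c_a\cos\theta)\,d\theta^2,\qquad 1-c_a\cos\theta>0,
\end{equation}
on any plane containing its arms. Here $\theta$ is measured with sign in that plane.

\begin{lemma}\label{lem:seq}
Let $p$ be a second-order equilibrium of \eqref{eq:law} for a sequential set. If $d=3$, assume that no constrained angle is flat at $p$. Then $e=0$.
\end{lemma}
\begin{proof}
Put $y=F(p)$. By Lemma~\ref{lem:rank}, $Ke=\sum_{s\in S}\mu_s\nabla h_s(y)$. For a flat angle, $h_s=1-y_a^2$, and the coordinate $y_a$ occurs in no other $h_{s'}$, $s'\in S$. Hence $\mu_s=-k_a(1-c_ay_a)/2<0$.

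Suppose $e\neq0$. Then
\[
\sum_{s\in S}\mu_s\nabla h_s(y)^\top(c-y)=-e^\top Ke<0 .
\]
By Lemma~\ref{lem:convex}, some $\mu_s$ is negative. We may take $s$ primary, since both indices of a flat step (T1) have negative multipliers. Take $v$ for this $s$ from Lemma~\ref{lem:rank}. Since $Rv=0$, identity \eqref{eq:square} gives
\[
\nabla^2V(v,v)=\sum_{s'\in S}\mu_{s'}\nabla^2(h_{s'}\circ F)(v,v)=2\sum_{s'\in S}\mu_{s'}\,dD_{s'}(v)^2 .
\]
The other primary terms vanish and the secondary terms are nonpositive. So the sum is at most $2\mu_s<0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:unstable}
Fix any positive gains, and assume one of the following:
\begin{enumerate}[(a)]
\item the constraint set is sequential in $\R^2$ and $c\in\Omega$;
\item it is sequential in $\R^3$ and $c\in\Omega$ is generic;
\item it is triangle-based and $c\in\Omega$ is generic.
\end{enumerate}
Then at every second-order equilibrium of \eqref{eq:law}, $e=0$ and $R$ has full row rank. In particular, every incorrect equilibrium is linearly unstable.
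\end{theorem}
\begin{proof}
Let $p$ be a second-order equilibrium. Case (a) follows from Lemmas~\ref{lem:seq} and~\ref{lem:rank}.

\emph{Case (b).} It suffices to show that no constrained angle is flat. Let $u_1,u_2,u_3$ be the unit vectors of a matrix (M4), in any order, and suppose $u_1=\pm u_2$. Then $u_1^\top u_3\mp u_2^\top u_3$ vanishes at $p$. This is one of finitely many fixed linear combinations of entries of $F$. By Lemma~\ref{lem:generic}(ii), its gradient also vanishes. Its gradient with respect to the agent at the tip of $u_1$ is a positive multiple of $(I-u_1u_1^\top)u_3$, so $u_3=\pm u_1$.

Thus the three angles of a matrix (M4) are flat together or not at all. The same is true of the two angles of a step (T1). These relations connect all the angles. So if one angle is flat, all are, and all agents are collinear.

In that case the angle rows of $R$ vanish. The pairs in $\E$ form a forest, so the distance rows are independent and the distance errors are zero. Move agent $n$ normally to the line. The distance terms contribute zero to the second derivative of $V$. By \eqref{eq:flat}, the angle terms are nonpositive, and that of the angle $(i,j,n)$ of the last step is negative. This is a contradiction.

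\emph{Case (c).} Let $Z\subset\chi$ be the set where $\Delta=0$ or some $T\in\T$ is flat. It has empty interior by Lemma~\ref{lem:delta}. Lemma~\ref{lem:generic}(i) gives $v\in\Null R(p)$ with $p+v\in\chi\setminus Z$. Split $\T$ into the triangles $\T_0$ that are flat at $p$ and the others, $\T_1$. Write $V=V_\U+V_0+V_1$ for the contributions of the core, of $\T_0$ and of $\T_1$.

For $T\in\T_1$, $Rv=0$ gives $\ell_T(v)=0$, and so $\tau_T(p+v)=\tau_T(p)$ by \eqref{eq:exact}. Since $\Delta(p+v)\ne0$, the forms $\ell_T$, $T\in\T_1$, are independent on the vectors that vanish on $\U$. Hence every velocity of the core extends to some $w$ with $\ell_T(w)=0$ for all $T\in\T_1$. Then $V_1$ is constant along $p+tw$.

By \eqref{eq:flat}, $V_0$ has zero gradient and negative semidefinite Hessian at $p$. So $p$ is a second-order equilibrium of $V_\U+V_1$. By the previous paragraph, the restriction of $p$ to $\U$ is a second-order equilibrium of $V_\U$. By case (a), which is immediate if $n_0=2$, the core has zero error and is minimally GIWR. Now $\nabla V_1(p)=0$, and the independence of the $\ell_T$ shows that the errors of $\T_1$ vanish.

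Suppose that some $T$ lies in $\T_0$. It is not flat at $p+v$, so $\ell_T(v)\ne0$ by \eqref{eq:exact}. On the core, $v$ agrees with a trivial motion $\alpha p+\alpha'\mathbf 1$, which every $\ell_{T'}$ annihilates. Put $w=\lambda(v-\alpha p-\alpha'\mathbf 1)$, with $\lambda\in\C$ chosen so that $d\tau_T(w)=\ii$. Then $V_\U+V_1$ is constant along $p+tw$. The signed angle $\arg\tau_T$ has nonzero derivative along $w$, so $\nabla^2V_0(w,w)<0$ by \eqref{eq:flat}. This is a contradiction.

Therefore $\T_0=\emptyset$, $e=0$ and $\Delta(p)=\Delta(p+v)\ne0$. Lemma~\ref{lem:delta} gives the rank.
\end{proof}

\subsection{Almost global stability}
Theorem~\ref{thm:unstable} and Lemma~\ref{lem:flow} give the following result.

\begin{theorem}\label{thm:flow}
Under the hypotheses of Theorem~\ref{thm:unstable}, there is a null set of initial configurations outside which every trajectory of \eqref{eq:law} that stays in a compact subset of $\chi$ converges exponentially to a desired formation.
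\end{theorem}

The compactness condition says that the link lengths stay bounded and bounded away from zero. It is the form in which we use the no-collision assumption of \cite{kwon}.

\begin{remark}
Case (a) includes the three constraint types treated in \cite[Section V]{kwon}. The only minimally GIWR three-agent set in the plane that is not sequential prescribes $x=\|z_{12}\|^2$, $y=\|z_{23}\|^2$ and $\gamma=\cos\theta^1_{23}$. Both theorems hold for it too, for every minimally GIWR target.

To see this, put $s=\|z_{13}\|$, so that $y=x+s^2-2\sqrt x\,s\gamma$. Consider a second-order equilibrium. If $y=y^*$, then $x=x^*$, and $\gamma=\gamma^*$ by \eqref{eq:flat}. Otherwise $\partial y/\partial s=0$, so $0<\gamma<1$ and $y=x(1-\gamma^2)$. The second derivative in $s$ gives $y^*<y$. The first derivatives in $x$ and $\gamma$ then give $x^*>x$ and $\gamma^*<\gamma$. But every triangle satisfies $y^*\ge x^*(1-\max\{\gamma^*,0\}^2)$, and the right side exceeds $y$, a contradiction. Finally, $R$ loses rank only if $\gamma=\pm1$ or $y=x(1-\gamma^2)$, and neither holds at such a target.
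\end{remark}

\section{Application to formation control: convergence without collisions}\label{sec:barrier}
\subsection{Equations of motion with a barrier}
Fix $0<\varepsilon<1$ with $\varepsilon<h_s(c)$ for all $s$. On $\Omega$ define
\[
\Phi(y)=\tfrac12(y-c)^\top K(y-c)+\sum_s b(h_s(y)),\qquad b(x)=\max\{\varepsilon/x-1,0\}^3 .
\]
For each $\varepsilon$, fix a nondecreasing, piecewise polynomial $C^1$ function $\rho$ that equals $-1$ on $(0,\varepsilon/2]$, $0$ on $[\varepsilon,1/\varepsilon]$ and $1$ on $[2/\varepsilon,\infty)$. For $g\in\mathcal L$, let $z_g$ be the relative position along $g$ and $r_g=\|z_g\|^2$. Put
\[
B(p)=\sum_{g\in\mathcal L}\beta(r_g),\qquad \beta(r)=\int_1^r\rho(x)\,\frac{dx}{x}.
\]
Then $\beta\ge0$, and $\beta(r)\to\infty$ as $r\to0$ or $r\to\infty$. For $\eta\ge0$, the law on $\chi_0$ is
\begin{equation}\label{eq:barrier}
\dot p=-\nabla W(p),\qquad W=\Phi\circ F+\eta B .
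\end{equation}
The function $W$ satisfies the hypotheses of Lemma~\ref{lem:flow}, and its gradient is semialgebraic.

The law \eqref{eq:barrier} equals \eqref{eq:law} wherever all $h_s\ge\varepsilon$ and all $r_g\in[\varepsilon,1/\varepsilon]$. Each term of $W$ involves a clique of the sensing graph and is invariant under all isometries. So each agent computes its input from the relative positions of its neighbors, in its own orthonormal frame of either handedness, without communication. The centroid is stationary.

\begin{lemma}\label{lem:proper}
The sublevel sets of $\Phi$ are compact subsets of $\Omega$, and $c$ is the only critical point of $\Phi$. For a sequential set, if $F(p)$ ranges over a compact subset of $\Omega$, then all ratios of link lengths are bounded.
\end{lemma}
\begin{proof}
On a sublevel set, $y$ is bounded and each $h_s$ is bounded away from zero. This gives compactness. We have $b'\le0$, and $b'(h_s(y))\ne0$ only if $h_s(y)<\varepsilon<h_s(c)$. So Lemma~\ref{lem:convex} gives
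\[
\nabla\Phi(y)^\top(y-c)\ge(y-c)^\top K(y-c).
\]

The last claim follows by induction on the steps. In (T1), all three angles stay away from $0$ and $\pi$, and the law of sines applies. In (T2) and (T3), the new links and $(1,2)$ belong to $\E$. The angle $(i,k,l)$ of a tetrahedral step creates no further link.
\end{proof}

\subsection{Exponential stability of sequential formations in $\R^2$ and $\R^3$}
\begin{theorem}\label{thm:seq}
Let the constraint set be sequential in $\R^2$ or $\R^3$, with any positive gains and any $c\in\Omega$. Take $\varepsilon$ as above and $\eta=0$. Every trajectory of \eqref{eq:barrier} starting in $\chi_0$ stays in a compact subset of $\chi_0$ and converges exponentially to a desired formation. If $\E=\emptyset$, the scale $\sum_i\|p_i-p^o\|^2$ about the centroid $p^o$ is constant.
\end{theorem}
\begin{proof}
Since $W$ does not increase, $F(p(t))$ stays in a compact subset of $\Omega$. By Lemma~\ref{lem:proper}, the ratios of link lengths are bounded. If $\E\ne\emptyset$, then $\|z_{12}\|$ is bounded above and away from zero. If $\E=\emptyset$, then $W$ is invariant under scalings, so the scale is constant. In both cases the trajectory stays in a compact subset of $\chi_0$.

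By Lemma~\ref{lem:flow}(i), it converges to a point where $R^\top\nabla\Phi=0$. There $e=0$, by Lemmas~\ref{lem:rank} and~\ref{lem:proper}. Lemma~\ref{lem:flow}(iv) gives the rate.
\end{proof}

\subsection{Almost global stability of triangle-based formations}
For a triangle-based set, one triangle can shrink to a point while every triangle keeps a nondegenerate shape. The term $\eta B$ prevents this. The difficulty is to show that it creates no stable equilibria, although $R$ may lose rank and many links may degenerate at different rates. We use the fact that $\log r_g$ is harmonic on complex lines.

Let $C_\varepsilon$ be the set of $c\in\Omega$ such that all $h_s(c)>\varepsilon$ and every $p\in F^{-1}(c)$ has all $r_g\in(\varepsilon,1/\varepsilon)$. It is semialgebraic.

\begin{lemma}\label{lem:key}
Let the constraint set be triangle-based with $\E\ne\emptyset$, and fix $K$ and $\varepsilon$. For almost every $c\in C_\varepsilon$ there is $\eta_0>0$ such that, for $0<\eta<\eta_0$, every second-order equilibrium of \eqref{eq:barrier} has $e=0$.
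\end{lemma}
\begin{proof}
Suppose not. By (S1), there is a set of $c\in C_\varepsilon$ with interior for which an incorrect second-order equilibrium exists for all small $\eta>0$. By (S2), there is a semialgebraic $C^1$ family $p(c,\eta)\in\chi_0$ of such equilibria on some $Q\times(0,\eta_1)$. We normalize it by $p_1=0$ and $p_2\in(0,\infty)$. Let $y=F(p)$, and let $H\succeq0$ be the Hessian of $W$ at $p$. Differentiating $\nabla W=0$ gives
\begin{equation}\label{eq:diff}
H\,\partial_cp=R^\top K,\qquad H\,\partial_\eta p=-\nabla B .
\end{equation}

\emph{Step 1: choice of $c$.} By \eqref{eq:diff} and the symmetry of $H$,
\[
K\,\partial_\eta y=(\partial_cp)^\top H\,\partial_\eta p=-(\partial_cp)^\top\nabla B=-\sum_g\rho(r_g)\,\nabla_c\log r_g .
\]
By Lemma~\ref{lem:app} in the Appendix, the right side is bounded as $\eta\downarrow0$ for almost every $c\in Q$. Fix such a $c$ that is also generic for Lemma~\ref{lem:generic}(i) with
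\[
X=\chi_0,\qquad P=\sum_sb\circ h_s\circ F,\qquad Z=\{p\in\chi_0:\Delta(p)=0\}.
\]
From now on only $\eta$ varies, and $\partial_\eta y=O(1)$.

\emph{Step 2: the Hessian along the family.} Put $v=\eta\,\partial_\eta p$. By \eqref{eq:diff} and $\nabla(\Phi\circ F)=-\eta\nabla B$,
\begin{equation}\label{eq:Hvv}
0\le H(v,v)=\eta\,\partial_\eta\Phi(y)=-\eta\sum_g\rho(r_g)\,\eta\,\partial_\eta\log r_g .
\end{equation}
So $\Phi(y)$ is nondecreasing in $\eta$. By Lemma~\ref{lem:proper}, $y$ stays in a compact subset of $\Omega$ as $\eta\downarrow0$.

By (S3), $r_g\sim a_g\eta^{\kappa_g}$ with $a_g>0$. If $\kappa_g>0$, then eventually $\rho(r_g)=-1$. If $\kappa_g<0$, then eventually $\rho(r_g)=1$. Hence \eqref{eq:Hvv} gives
\begin{equation}\label{eq:lower}
H(v,v)=\eta\Big(\sum_g|\kappa_g|+o(1)\Big).
\end{equation}

\emph{Step 3: the Hessian on the complex line through $v$.} Since $H\succeq0$, we have $H(v,v)\le H(v,v)+H(\ii v,\ii v)$. The right side is the Laplacian at $t=0$ of the function $t\mapsto W(p+tv)$, $t\in\C$. We estimate its two parts.

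The term $\eta\beta(r_g)$ contributes $4\eta\rho'(r_g)|v_g|^2$, where $v_g=\eta\,\partial_\eta z_g$. If $\kappa_g\ne0$, then eventually $\rho'(r_g)=0$. If $\kappa_g=0$, then $z_g$ is bounded, so $v_g\to0$ by (S3). Thus $\eta B$ contributes $o(\eta)$.

For the other part, let $x(p)=(p_1,\dots,p_{n_0},(\tau_T)_{T\in\T})$. This map is holomorphic in $p$. We can write $F=\tilde F\circ x$ and $\Phi\circ F=\tilde\Phi\circ x$, where $\tilde F$ and $\tilde\Phi$ are $C^2$ on the set of nondegenerate cores and nonreal ratios. On the slice $p_1=0$, $p_2>0$, the Jacobian of $\tilde F$ is square and block diagonal. It is invertible by Lemma~\ref{lem:rank} and the properties of $\tau_T$ stated after \eqref{eq:ell}.

The point $y$ stays in a compact subset of $\Omega$, and $(1,2)\in\E$. By Lemma~\ref{lem:proper}, applied to the core, $x$ therefore stays in a compact subset of the domain of $\tilde F$. So $\partial_\eta x=O(\|\partial_\eta y\|)=O(1)$, and
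\[
\xi:=dx(v)=\eta\,\partial_\eta x=O(\eta).
\]
Because $x$ is holomorphic, $\Phi\circ F$ contributes
\[
\nabla^2\tilde\Phi(\xi,\xi)+\nabla^2\tilde\Phi(\ii\xi,\ii\xi)=O(\eta^2).
\]
Hence $H(v,v)=o(\eta)$. Comparison with \eqref{eq:lower} shows that every $\kappa_g$ is zero.

\emph{Step 4: the limit.} All link lengths now have finite positive limits. The graph of links is connected, since the set is GIWR somewhere. So $p(\eta)$ is bounded and converges to some $\bar p\in\chi_0$. By continuity, $\bar p$ is a second-order equilibrium of $\Phi\circ F$.

Lemma~\ref{lem:generic}(i) gives $w\in\Null R(\bar p)$ with $\Delta(\bar p+w)\ne0$. No triangle is flat at $\bar p$, so all $\ell_T(w)$ vanish. By \eqref{eq:exact}, $\Delta(\bar p)=\Delta(\bar p+w)\ne0$. Thus $R(\bar p)$ has full row rank, and $F(\bar p)=c$ by Lemma~\ref{lem:proper}.

Since $c\in C_\varepsilon$, the function $B$ vanishes near $\bar p$. For small $\eta$, therefore, $R^\top\nabla\Phi=0$ at $p(\eta)$, and $R$ has full row rank there. This gives $e=0$, contrary to the choice of the family.
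\end{proof}

\begin{theorem}\label{thm:main}
Let the constraint set be triangle-based with $\E\ne\emptyset$, and fix any positive gains. For almost every target and every sufficiently large integer $N$, there is $\eta_0>0$ such that the law \eqref{eq:barrier} with $\varepsilon=1/N$ and $0<\eta<\eta_0$ has the following properties.
\begin{enumerate}[(i)]
\item Every trajectory starting in $\chi_0$ stays in a compact subset of $\chi_0$. In particular, the distances between sensing neighbors are bounded away from zero.
\item From almost every initial configuration, no two agents ever coincide, and the trajectory converges exponentially to a desired formation.
\end{enumerate}
\end{theorem}
\begin{proof}
By Sard's theorem, almost every $c\in\Omega$ is a regular value of $F$. Modulo translations and rotations, $F^{-1}(c)$ is then a semialgebraic manifold of dimension zero, hence finite. So $c\in C_{1/N}$ for all large $N$. Discard also the countably many null sets given by Lemma~\ref{lem:key} for $\varepsilon=1/N$, and take $\eta_0$ from that lemma.

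Along a trajectory, $W$ does not increase. So $F(p)$ stays in a compact subset of $\Omega$, and every link length stays bounded and bounded away from zero. The graph of links is connected and the centroid is fixed. This proves (i).

By Lemma~\ref{lem:flow}(i)--(iii), almost every trajectory has no coincidence and converges to a second-order equilibrium. There $e=0$ by Lemma~\ref{lem:key}. The matrix $R$ has full row rank there because $c$ is a regular value, and $W=V$ nearby because $c\in C_{1/N}$. Lemma~\ref{lem:flow}(iv) completes the proof.
\end{proof}

\begin{remark}
If only angles are specified, Theorem~\ref{thm:main} applies after the distance $(1,2)$ of the target is also prescribed. The angles are then achieved, at that scale. The parameter $\eta_0$ does not depend on the initial configuration, but the proof gives no explicit value for it.
\end{remark}

\section{Examples}\label{sec:ex}
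We first give constraint sets to which the theorems apply.

\begin{example}
Prescribe two angles in each of the triangles $123$, $145$, $246$ and $356$, and take $\U=\{1,2\}$. Solving $\ell_T(v)=0$ shows that $\Delta\neq0$ exactly when $z_{51}z_{63}z_{42}\ne z_{41}z_{53}z_{62}$. So the set is triangle-based. No two triangles share a side. Every agent lies in two triangles, so no agent can be the last one of a sequential construction.
\end{example}

\begin{example}
Index the agents by the integer pairs $(a,b)$ with $a,b\ge0$ and $a+b\le m$. Take the triples $\{(a,b),(a+1,b),(a,b+1)\}$ for $a+b<m$, and $\{(a,0),(a+1,0),(a+2,0)\}$ for $0\le a\le m-2$. There are $n-2$ of them. Read row by row from the agents $(0,0)$ and $(1,0)$, each triple contains one new agent, so $\Delta\not\equiv0$. Two angles per triple thus give a triangle-based set. Its sensing graph contains a square grid with $\lfloor m/2\rfloor$ rows, so the treewidth is unbounded in this family. Triangulated Laman graphs have treewidth two.
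\end{example}

For sets with two angles per triangle, $\Delta\not\equiv0$ is known to be equivalent to the condition that any $k\ge1$ of the $n-2$ triangles cover at least $k+2$ agents \cite{whiteley}. We have not used this fact.

The next result shows that Theorem~\ref{thm:flow}, like the three-agent theorem of \cite{kwon}, needs a condition that excludes collisions.

\begin{proposition}\label{prop:collision}
For three agents in the plane, prescribe the distances $(1,2)$ and $(1,3)$, and the angle $\theta^1_{23}=\theta^*\in(0,\pi)\setminus\{\pi/2\}$. Under \eqref{eq:law} with $K=I$, agents $1$ and $2$ collide in finite time from a nonempty open set of noncollinear initial configurations.
\end{proposition}
\begin{proof}
Put $r=\|z_{21}\|$ and $s=\|z_{31}\|$, and let $\theta$ be the signed angle from $z_{21}$ to $z_{31}$. Subscripts on $V$ denote partial derivatives, so $V_r=2r(r^2-r^{*2})$ and $V_s=2s(s^2-s^{*2})$. The inner products of the gradients of $r,s,\theta$ give
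\begin{align*}
\dot r&=-2V_r-V_s\cos\theta+V_\theta\frac{\sin\theta}{s},\qquad
\dot s=-V_r\cos\theta-2V_s+V_\theta\frac{\sin\theta}{r},\\
\dot\theta&=\Big(\frac{V_r}{s}+\frac{V_s}{r}\Big)\sin\theta-V_\theta\Big(\frac2{r^2}+\frac2{s^2}-\frac{2\cos\theta}{rs}\Big).
\end{align*}
Choose a compact interval $J\subset(0,\infty)$ on which $V_s\cos\theta^*\ge2\mu>0$. Consider the region
\[
s\in J,\qquad 0<r<r_0,\qquad |\theta-\theta^*|<Mr .
\]
For fixed $M$ and small $r_0$, we have $V_\theta=O(r)$ there. So $\dot r\le-\mu$, and $\dot r$ and $\dot s$ are bounded.

On the face $|\theta-\theta^*|=Mr$,
\[
\frac{d}{dt}|\theta-\theta^*|\le\frac{C-\frac12M\sin^2\theta^*}{r},
\]
with $C$ independent of $M$. Take $M$ large and then $r_0$ small. The quantity $|\theta-\theta^*|-Mr$ then decreases on that face, so trajectories cannot leave through it. If $s(0)$ is near the middle of $J$ and $r(0)$ is small enough, then $r$ reaches $0$ within time $r(0)/\mu$, before $s$ can leave $J$.
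\end{proof}

Minimality cannot be dropped from Theorem~\ref{thm:unstable} either.

\begin{proposition}\label{prop:redundant}
Let a planar constraint set consist of two angles in each of $t$ distinct triangles and at most one distance, and let it be GIWR somewhere. If $t=n-2$, then for all gains and almost every target, all incorrect equilibria of \eqref{eq:law} are unstable. If $t>n-2$, then there are gains and a nonempty open set of targets for which an open set of initial configurations converges to incorrect equilibria.
\end{proposition}
\begin{proof}
The first claim is Theorem~\ref{thm:unstable}(c). Let $t>n-2$. At a generic configuration, the forms $\ell_T$ have complex rank $n-2$. Choose $n-2$ independent ones, forming $\T$, and let $T'$ be another triangle. Modulo similarities, a generic configuration is a rational function of $\tau=(\tau_T)_{T\in\T}$ with real coefficients. In particular, $\tau_{T'}=f(\tau)$ for such a function $f$.

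For each $T\in\T$, moving an agent of $T'\setminus T$ changes $\tau_{T'}$ but not $\tau_T$. So $f$ depends on at least two coordinates, say $\tau_1$ and $\tau_2$. Let $\hat\tau$ be $\tau$ with $\tau_1$ conjugated. The function $f(\hat\tau)$ is nonconstant and antiholomorphic in $\tau_1$, so it is not identically $f(\tau)$. It is nonconstant and holomorphic in $\tau_2$, so it is not identically $\overline{f(\tau)}$.

Take a target with generic ratios $\tau$, and let $q$ be the configuration with ratios $\hat\tau$, scaled to meet the distance constraint if there is one. Then $q$ satisfies the constraints of $\T$ and violates those of $T'$. Set the gains of the triangles outside $\T$ to zero. By Lemma~\ref{lem:delta}, $q$ is then a nondegenerate minimum of $V$ modulo trivial motions.

By the implicit function theorem, this minimum persists for small positive values of those gains and for nearby targets, with $e\ne0$. Its orbit is a manifold of equilibria with positive definite normal Hessian, so it attracts an open set.
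\end{proof}

\section{Conclusion}\label{sec:con}
This paper extended the three-agent convergence theorem of Kwon and Ahn to any number of agents, for sequential constraint sets in $\R^2$ and $\R^3$ and triangle-based sets in $\R^2$. For almost every target, their law has no stable incorrect equilibrium on these sets. With a distributed barrier, exponential convergence holds from almost every initial configuration, with no assumption on collisions. In the triangle-based case this requires a distance constraint, small barrier parameters and a target outside a null set. General minimally GIWR sets, such as those in which every triangle carries a single angle and no distance, are not covered. An explicit bound for $\eta_0$ also remains open.

\section*{Appendix}
\begin{lemma}\label{lem:app}
Let $Q\subset\R^\sigma$ be an open ball, and let $f>0$ be semialgebraic and $C^1$ on $Q\times(0,\eta_1)$. For almost every $c\in Q$, the gradient $\nabla_c\log f(c,\eta)$ is bounded as $\eta\downarrow0$.
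\end{lemma}
\begin{proof}
The function $g_j=f^{-1}\partial f/\partial c_j$ is semialgebraic. Suppose that $g_j(c,\cdot)$ is unbounded as $\eta\downarrow0$. By (S3), there are an integer $N>1/\eta_1$ and a sign such that
\[
\pm g_j(c,\eta)\ge\eta^{-1/N}\qquad\text{for all }0<\eta<1/N .
\]
For fixed $j$, $N$ and sign, the set of such $c$ is semialgebraic. If it had interior, it would contain a segment $[c,c']$ of positive length parallel to the $j$th axis. Integration along the segment would give
\[
|\log f(c',\eta)-\log f(c,\eta)|\ge\|c'-c\|\,\eta^{-1/N}.
\]
This is impossible, since both logarithms are $O(|\log\eta|)$ by (S3). So each of these countably many sets is null.
\end{proof}
\end{document}
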